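# Coresets under the Fréchet Distance by the Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-coreset is a small set of objects that can replace the input of a clustering problem, because it has nearly the same cost for every choice of centers. Rohde constructed such sets for polygonal curves under the Fréchet distance in three settings: $(k,2)$-Center for line segments, $(k,l)$-Center for general curves, and discrete $k$-Median. We give short proofs of all three theorems, with equal or better bounds.

The main simplification concerns the median objective. We repeatedly take two nearby curves of equal weight, discard one of them by a coin toss, and double the weight of the other. The pigeonhole principle and Azuma's inequality show that $\mathcal O(k\log(n)/\varepsilon^2)$ curves suffice. No approximate clustering, sensitivity bound or ring decomposition occurs in the algorithm or in its analysis.

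## 1 Introduction

Clustering summarizes a collection of objects by a few representatives, called centers. If the objects are curves, such as trajectories or time series, even a single distance is costly to compute. It then pays to shrink the input before searching for centers, and $\varepsilon$-coresets do this with a guarantee.

**Motivation for a new proof.** The standard coreset constructions begin by solving the clustering problem approximately. The approximate solution then determines where grids are placed or with which probabilities objects are sampled. A complete proof therefore analyzes two algorithms, one for the approximation and one for the reduction of the input. We reduce the input by looking only at distances between input curves.

**The idea for the median objective.** Suppose that $N$ weighted curves remain and that their weights are powers of two. Fix any $k$ centers. Most curves contribute only an $\mathcal O(1/N)$ fraction of the cost, and two of these must have the same weight and the same nearest center. These two are close to each other. The algorithm does not know the centers, but the best pair it finds is at least as good. Merging that pair at random multiplies the cost by $1\pm\mathcal O(1/N)$ without bias. Since $\sum_{N>s}N^{-2}\le 1/s$, the accumulated relative error has order $1/\sqrt s$ when $s$ curves remain.

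**On the running-times.** We keep the conventions of [21]. The input is a set $T$ of $n\ge2$ curves in $\mathbb R^d$, each with at most $m\ge2$ vertices, and a number $\varepsilon\in(0,1)$. The integers $k\ge1$, $l\ge2$ and $d\ge1$ are constants. The model of computation is the real RAM.

### 1.1 Main Results

The following statements imply Theorems 1, 2 and 3 of [21], in this order. For line segments the bounds are unchanged.

**Theorem 1.** *If $T$ consists of line segments, an $\varepsilon$-coreset for $(k,2)$-Center with $\mathcal O(\varepsilon^{-2d})$ elements can be computed in time $\mathcal O(n\varepsilon^{-2d})$.*

For general curves, the algorithm of [21] is allowed to fail. It runs the $6$-approximation of [5], obtains centers with cost $r$ and longest edge length $\delta$, and gives up if $\delta>n^{1/(2m)}r$. We use the same test, so we succeed on the same inputs.

**Theorem 2.** *This test takes time $\mathcal O(nm\log m+m^3\log m)$. Whenever $T$ passes it, an $\varepsilon$-coreset for $(k,l)$-Center with*
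$$\mathcal O\big(2^m\sqrt n\;l^{6d^2m}\,\varepsilon^{-dm}\big)$$
*elements can be computed in additional time $\mathcal O\big(2^m n^{1.5}\,m\,l^{6d^2m}\,\varepsilon^{-dm}\big)$.*

The cardinality in [21] is $\mathcal O(2^{3m}\sqrt n\,l^{12d^2m}\varepsilon^{-dm}+2^mm^m)$, and the additional time there is $nm$ times this bound.

In the last result the centers are chosen from $T$, as in [21].

**Theorem 3.** *In time $\mathcal O(n\log^2(n)\cdot m^2\log m)$ one can compute a weighted subset of $T$ with $\mathcal O(k\log(n)/\varepsilon^2)$ elements that is an $\varepsilon$-coreset for $k$-Median with probability at least $2/3$.*

The running-time in [21] is $\mathcal O(n^2m^2\log m+\log^2(n)/\varepsilon^2)$, and the sample drawn there has order $k^2\log(n)/\varepsilon^2$.

### 1.2 Related Work

The closest work is Rohde's thesis [21], see also [6]. For the center objective it builds grids around approximate centers and rotates them onto the edges. For the median objective it starts from a $k$-center solution, improves this by the local search of Arya et al. [3], bounds sensitivities following Langberg and Schulman [17], and applies Bernstein's inequality. Buchin and Rohde [7] later allowed centers outside $T$, using sensitivities and the VC dimension. We do not treat that extension.

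The cardinality in Theorem 3 is not new. After Chen's ring sampling [9], Feldman and Langberg [12] obtained it for all finite metrics, where it is optimal by Cohen-Addad et al. [11]. The shortest earlier proof we know is the unconstrained case of the argument of Prabhu et al. [20, Section 4]. It computes a constant-factor approximation, cuts the clusters into rings, distributes a sampling budget over the rings, and applies Hoeffding's inequality. That argument is brief once the approximation algorithm is granted, as are streamlined versions of sensitivity sampling. Our entire proof is about as long as the part that follows the approximation.

Keeping one object of each pair at random is the halving step of discrepancy theory, see Matoušek et al. [18], Phillips [19], who pairs nearby points, and Karnin and Liberty [16]. Merging items of equal power-of-two weight is familiar from quantile sketches [15]. Random transfers of weight within one nearby pair at a time are used by Cohen et al. [10] and Grafström et al. [14]. Our contribution is the rule for choosing the pair, together with Lemma 15, which bounds the *relative* change of the cost for all center-sets simultaneously. We are not aware of an earlier use of this argument.

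For the center objective we combine two known ideas. One is the farthest-first traversal of Gonzalez [13], which is continued beyond $k$ steps to build coresets in doubling metrics [8], see also [1]. The other is Rohde's classification of curves by the grid cells of their vertices. In this combination the cells only have to be counted, so the rotations and the enumeration of cell sequences disappear.

## 2 Preliminaries

This section fixes notation and states the standard tools we use.

### 2.1 Curves and Their Distances

**Definition 4** (curves, distances). A polygonal curve $\tau\colon[0,1]\to\mathbb R^d$ traverses the line segments between its consecutive vertices $\tau_1,\tau_2,\dots$. The set of polygonal curves with at least $2$ and at most $m$ vertices is $\Delta_m$. The *Fréchet distance* is
$$d_F(\sigma,\tau)=\inf_{g,h}\max_{t\in[0,1]}\|\sigma(g(t))-\tau(h(t))\|,$$
where $g,h$ range over the continuous non-decreasing surjections of $[0,1]$ onto itself. For curves with exactly $m$ vertices, the *vertex distance* is
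$$D(\sigma,\tau)=\max_{1\le j\le m}\|\sigma_j-\tau_j\|.$$

The Fréchet distance is symmetric and satisfies the triangle inequality. Repeating a vertex does not affect it, so we pad all input curves to exactly $m$ vertices.

**Observation 5.**

(a) *$d_F(\sigma,\tau)\le D(\sigma,\tau)$.*

(b) *If $d_F(\tau,c)\le r$, then every vertex of $\tau$ is within distance $r$ of some point of $c$. Moreover, $\|\tau(0)-c(0)\|\le r$ and $\|\tau(1)-c(1)\|\le r$.*

*Proof.* For (a), traverse corresponding edges simultaneously at constant speed. The difference of the two current points is a convex combination of $\sigma_j-\tau_j$ and $\sigma_{j+1}-\tau_{j+1}$. For (b), every pair $g,h$ matches each vertex of $\tau$ to a point of the compact image of $c$. It also matches the two initial points and the two end points. ∎

**Theorem 6** (Alt and Godau [2]). *The Fréchet distance of polygonal curves with $p$ and $q$ vertices can be computed in time $\mathcal O(pq\log(pq))$.*

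### 2.2 Clustering and $\varepsilon$-coresets

For a finite non-empty set $C$ of curves let $d_F(\tau,C)=\min_{c\in C}d_F(\tau,c)$. The triangle inequality gives
$$|d_F(\sigma,C)-d_F(\tau,C)|\le d_F(\sigma,\tau).\tag{I}$$

**Definition 7** (objectives). For $(k,l)$-Center, a center-set is a set $C\subset\Delta_l$ of $k$ curves, and
$$\operatorname{cost}(S,C)=\max_{\tau\in S}d_F(\tau,C).$$
For $k$-Median, a center-set is a set $C\subseteq T$ of $k$ curves, and a set $S$ with weights $w$ has
$$\operatorname{cost}(S,C)=\sum_{\tau\in S}w(\tau)\,d_F(\tau,C).$$
The input $T$ carries unit weights.

**Definition 8** ($\varepsilon$-coreset). A set $S$, weighted in the median case, is an *$\varepsilon$-coreset* if every center-set $C$ satisfies
$$(1-\varepsilon)\operatorname{cost}(T,C)\le\operatorname{cost}(S,C)\le(1+\varepsilon)\operatorname{cost}(T,C).$$

### 2.3 Probability Theory

**Theorem 9** (Azuma's inequality [4]). *Let $(X_i)$ be a finite sequence of random variables, each with conditional expectation zero given its predecessors. Suppose $|X_i|\le a_i$ for constants $a_i$ with $\sum_i a_i^2\le V$. Then for all $t>0$,*
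$$\Pr\Big[\Big|\sum_iX_i\Big|>t\Big]\le2\exp\Big(-\frac{t^2}{2V}\Big).$$

## 3 $\varepsilon$-coresets for the Two Objectives

Both constructions choose curves greedily by their pairwise distances. Both analyses use a center-set to label the curves and then find two curves with the same label. The two subsections can be read independently.

### 3.1 The $(k,l)$-Center Objective

Here we prove Theorems 1 and 2.

#### 3.1.1 Selecting Curves

> **Algorithm 1** Farthest-First$(T,K)$, cf. [13]
>
> 1. Let $S$ consist of an arbitrary curve of $T$.
> 2. While $|S|<\min\{K,n\}$, add to $S$ a curve $\tau\in T\setminus S$ that maximizes $\min_{\sigma\in S}D(\sigma,\tau)$.
> 3. Return $S$.

We store for each curve its vertex distance to the current set $S$. Updating these values takes time $\mathcal O(nm)$ per iteration, so Algorithm 1 runs in time $\mathcal O(nmK)$.

**Proposition 10.** *Suppose the curves of $T$ can be labeled with at most $K$ labels such that curves with equal labels have vertex distance at most $\rho$. Then the output $S$ of Algorithm 1 satisfies, for every center-set $C$,*
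$$\operatorname{cost}(T,C)-\rho\le\operatorname{cost}(S,C)\le\operatorname{cost}(T,C).$$

*Proof.* The upper bound holds because $S\subseteq T$.

Assume that some $\tau\in T$ has vertex distance greater than $\rho$ from every curve of $S$. Then $\tau\notin S$, so $|S|=K$. Since $\tau$ was available in every iteration, each chosen curve has vertex distance greater than $\rho$ from all earlier ones. The $K+1$ curves of $S\cup\{\tau\}$ therefore have distinct labels, a contradiction.

By Observation 5(a), every curve of $T$ is thus within Fréchet distance $\rho$ of a curve of $S$. The lower bound follows from (I). ∎

#### 3.1.2 A Construction for Line Segments

*Proof of Theorem 1.* Let $q=\lceil2\sqrt d/\varepsilon\rceil$ and run Algorithm 1 with $K=kq^{2d}$. As $m=2$, the cardinality and the running-time are as claimed.

Fix a center-set $C$ and let $r=\operatorname{cost}(T,C)$. Center a cube of side length $2r$ at each endpoint of each curve of $C$. Split every cube into $q^d$ equal cells, which have diameter $2r\sqrt d/q\le\varepsilon r$. By Observation 5(b), the endpoints of an input segment lie in the corresponding cubes of a nearest center. Label the segment by this center and by one cell containing each endpoint.

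There are at most $kq^{2d}$ labels, so Proposition 10 applies with $\rho=\varepsilon r$. This gives the coreset inequalities for $C$, which was arbitrary. ∎

#### 3.1.3 A Construction for Polygonal Curves

The success condition of Theorem 2 refers to the following algorithm, which is also used as a black box in [21].

**Theorem 11** (Buchin et al. [5, Corollary 21]). *In time $\mathcal O(nm\log m+m^3\log m)$ one can compute a set $\hat C\subset\Delta_l$ of at most $k$ curves such that $\operatorname{cost}(T,\hat C)\le6\operatorname{cost}(T,C)$ for every center-set $C$ of $(k,l)$-Center.*

> **Algorithm 2** Center-Coreset$(T,\varepsilon)$
>
> 1. Compute $\hat C$ by Theorem 11. Let $r=\operatorname{cost}(T,\hat C)$ and let $\delta$ be the largest edge length in $\hat C$.
> 2. If $\delta>n^{1/(2m)}r$, report failure.
> 3. Let $\lambda=\lceil n^{1/(2m)}\rceil$, $q=\lceil18\sqrt d/\varepsilon\rceil$ and $K=k\,(l\lambda q^d)^m$.
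> 4. Return Farthest-First$(T,K)$.

The set $\hat C$ serves only as a certificate. It has no influence on which curves are selected.

**Correctness Analysis of Algorithm 2**

**Theorem 12.** *Unless it reports failure, Algorithm 2 returns an $\varepsilon$-coreset with at most $K\le k\,2^m\sqrt n\,l^{6d^2m}\varepsilon^{-dm}$ elements.*

*Proof.* Since $\delta\le\lambda r$, every $c\in\hat C$ can be cut into at most $l\lambda$ line segments of length at most $r$. The cubes of side length $3r$ centered at their midpoints cover all points within distance $r$ of $c$. Split every cube into $q^d$ equal cells, which have diameter $3r\sqrt d/q\le\varepsilon r/6$.

Label each $\tau\in T$ by a nearest center $c\in\hat C$ and by a sequence of $m$ cells of $c$, the $j$-th of which contains $\tau_j$. Such cells exist by Observation 5(b). There are at most $K$ labels, so Proposition 10 applies with $\rho=\varepsilon r/6$. By Theorem 11 we have $\rho\le\varepsilon\operatorname{cost}(T,C)$ for every center-set $C$. Hence the output is an $\varepsilon$-coreset.

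The bound on $K$ follows from $\lambda^m\le2^m\sqrt n$ and $q\le19\sqrt d/\varepsilon\le l^{5d}/\varepsilon$, where we use $l\ge2$. ∎

**Time Complexity Analysis of Algorithm 2**

**Theorem 13.** *Steps 1 and 2 of Algorithm 2 take time $\mathcal O(nm\log m+m^3\log m)$. The remaining steps take time $\mathcal O(nmK)$.*

*Proof.* Theorem 11 bounds the time for $\hat C$. The value $r$ requires $kn$ distances between a curve with $m$ vertices and a curve with at most $l$ vertices. By Theorem 6 these take time $\mathcal O(nm\log m)$. The remaining work is dominated by Algorithm 1. ∎

Theorems 12 and 13 prove Theorem 2.

### 3.2 The $k$-Median Objective

Here we prove Theorem 3.

#### 3.2.1 A Construction by Coin Tosses

Let
$$L=\lfloor\log_2n\rfloor+1,\qquad b=2kL,\qquad s=\big\lceil512\,(kL+2)/\varepsilon^2\big\rceil.$$

We keep a weighted set $S$ of curves in an array. Its positions are divided into consecutive *blocks* of length $b$, of which the last may be incomplete. The blocks serve only to make the algorithm fast. A *candidate pair* consists of two distinct curves $\sigma,\tau$ that lie in the same block and have the same weight. Its *price* is $w(\sigma)\,d_F(\sigma,\tau)$.

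> **Algorithm 3** Median-Coreset$(T,\varepsilon)$
>
> 1. Let $S=T$, with all weights equal to $1$.
> 2. While $|S|>s$:
>    - Choose a candidate pair of minimum price, breaking ties by a fixed rule.
>    - Select one of its two curves by a fair coin. Double its weight and delete the other curve.
>    - If this leaves a gap in the array, move the last entry into the gap.
> 3. Return $S$ with its weights.

The weights are always powers of two with sum $n$, so they take at most $L$ different values. Lemma 15 will show that a candidate pair always exists.

**Correctness Analysis of Algorithm 3**

**Theorem 14.** *Algorithm 3 returns at most $s$ weighted curves. They form an $\varepsilon$-coreset for $k$-Median with probability at least $2/3$.*

*Proof.* If $n\le s$, the output is $T$ itself. Otherwise fix a center-set $C$, and let $M_N$ be the value of $\operatorname{cost}(S,C)$ when $|S|=N$. Thus $M_n$ is the cost of the input and $M_s$ is the cost of the output.

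Let $\sigma,\tau$ be the pair chosen when $|S|=N$. Then
$$M_{N-1}-M_N=\pm\,w(\sigma)\big(d_F(\sigma,C)-d_F(\tau,C)\big),$$
where the sign is decided by a fresh fair coin. By (I), the absolute value of this change is at most the price of the pair. In Lemma 15 we show that this price is at most $8M_N/N$. Hence we can write
$$M_{N-1}=(1+X_N)\,M_N\qquad\text{with}\qquad|X_N|\le\frac8N\le\frac12,$$
where $X_N$ has expectation zero given the earlier coin tosses. If $M_N=0$, we take $X_N=0$.

By the choice of $s$,
$$\sum_{N=s+1}^n\Big(\frac8N\Big)^2\le\frac{64}{s}\le\frac{\varepsilon^2}{8(kL+2)}.\tag{II}$$
Let $Y=\sum_{N=s+1}^nX_N$. Theorem 9, applied to $X_n,X_{n-1},\dots,X_{s+1}$, gives
$$\Pr\big[|Y|>\varepsilon/2\big]\le2e^{-(kL+2)}<\frac1{3n^k}.\tag{III}$$
The last step uses $e^L>n$ and $2e^{-2}<1/3$.

Suppose now that $|Y|\le\varepsilon/2$. By (II) we also have $\sum_NX_N^2\le\varepsilon/2$. Since $e^{x-x^2}\le1+x\le e^x$ for $|x|\le1/2$, it follows that
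$$1-\varepsilon\le e^{-\varepsilon}\le\prod_{N=s+1}^n(1+X_N)\le e^{\varepsilon/2}\le1+\varepsilon.$$
As $M_s=M_n\prod_N(1+X_N)$, the coreset inequalities hold for $C$.

There are at most $n^k$ center-sets. By (III) and the union bound, the inequalities hold for all of them with probability at least $2/3$. ∎

**The deferred lemma.** The remaining claim holds for every outcome of the coins.

**Lemma 15.** *Let $S$ be an array of $N\ge b$ curves whose positive weights take at most $L$ values. For every set $C$ of $k$ curves there is a candidate pair of price at most $8M/N$, where $M=\operatorname{cost}(S,C)$.*

*Proof.* Call $w(\tau)\,d_F(\tau,C)$ the contribution of $\tau$. There are $\lfloor N/b\rfloor\ge N/(2b)$ complete blocks, so one of them contributes at most $2bM/N$ in total. Fewer than $b/2$ curves of this block contribute more than $4M/N$ each. Hence more than $b/2=kL$ of its curves contribute at most $4M/N$ each.

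Label these curves by their weight and by a nearest center in $C$. There are at most $kL$ labels, so two of the curves, $\sigma$ and $\tau$, share their weight and their center $c$. They form a candidate pair, and
$$w(\sigma)\,d_F(\sigma,\tau)\le w(\sigma)\,d_F(\sigma,c)+w(\tau)\,d_F(\tau,c)\le\frac{8M}N.\qquad∎$$

The lemma applies in every iteration of Algorithm 3, because $N>s\ge b$.

**Time Complexity Analysis of Algorithm 3**

**Theorem 16.** *Algorithm 3 runs in time $\mathcal O(n\log^2(n)\cdot m^2\log m)$.*

*Proof.* For every block that has a candidate pair, keep a cheapest one in a priority queue. By Theorem 6, a block can be evaluated from scratch in time $\mathcal O(b^2m^2\log m)$. There are at most $n$ blocks and fewer than $n$ iterations. An iteration changes only the block of the chosen pair and the last block. In total we need $\mathcal O(n)$ block evaluations and $\mathcal O(n)$ queue operations, and each queue operation takes time $\mathcal O(\log n)$. Since $b=\mathcal O(\log n)$, the claim follows. ∎

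Theorems 14 and 16 prove Theorem 3.

## 4 Discussion

The median theorem now rests on one counting lemma and one concentration inequality. Sampling proofs measure their error against an approximately optimal solution, which must first be computed. Lemma 15 measures the error of a step against the *current cost of the center-set under consideration*. A single greedy choice is good for all center-sets, so no estimate of the optimum is needed. The correctness proof uses only symmetry and the triangle inequality, and so it holds in every pseudometric space. The algorithm evaluates $\mathcal O(nk^2\log^2n)$ distances and tosses fewer than $n$ coins.

For the center objective the simplification is more modest, since both ingredients were known. The grids move from the algorithm into the analysis, and line segments need no approximation algorithm. For general curves two limitations of [21] remain: the cardinality is exponential in $m$, and the construction reports failure when the approximate centers have edges that are long compared with their cost.

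## Bibliography

[1] S. Aghamolaei, M. Ghodsi. A composable coreset for $k$-center in doubling metrics. arXiv:1902.01896.

[2] H. Alt, M. Godau. Computing the Fréchet distance between two polygonal curves. *Int. J. Comput. Geom. Appl.* 5, 1995.

[3] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.* 33, 2004.

[4] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19, 1967.

[5] K. Buchin, A. Driemel, J. Gudmundsson, M. Horton, I. Kostitsyna, M. Löffler, M. Struijs. Approximating $(k,\ell)$-center clustering for curves. *SODA*, 2019. arXiv:1805.01547.

[6] M. Buchin, D. Rohde. Coresets for $(k,l)$-clustering under the Fréchet distance. *EuroCG*, 2019.

[7] M. Buchin, D. Rohde. Coresets for $(k,\ell)$-median clustering under the Fréchet distance. arXiv:2104.09392.

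[8] M. Ceccarello, A. Pietracaprina, G. Pucci. Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. *Proc. VLDB Endow.* 12, 2019.

[9] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.* 39, 2009.

[10] E. Cohen, G. Cormode, N. Duffield. Structure-aware sampling: flexible and accurate summarization. arXiv:1102.5146.

[11] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. *STOC*, 2022. arXiv:2202.12793.

[12] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011. arXiv:1106.1379.

[13] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[14] A. Grafström, N. L. P. Lundström, L. Schelin. Spatially balanced sampling through the pivotal method. *Biometrics* 68, 2012.

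[15] Z. Karnin, K. Lang, E. Liberty. Optimal quantile approximation in streams. *FOCS*, 2016.

[16] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019. arXiv:1906.04845.

[17] M. Langberg, L. J. Schulman. Universal $\varepsilon$-approximators for integrals. *SODA*, 2010.

[18] J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13, 1993.

[19] J. M. Phillips. $\varepsilon$-samples for kernels. *SODA*, 2013.

[20] M. Prabhu, C. Schwiegelshohn, S. Shyam, E. Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600.

[21] D. Rohde. *Coresets for $(k,l)$-Clustering under the Fréchet Distance.* Master's thesis, TU Dortmund, 2018. arXiv:1901.01870.
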